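# On the Iterates of the Mizuno-Todd-Ye Algorithm for Monotone Linear Complementarity Problems: the Exact Rate without Strict Complementarity and the Critical Euclidean Radius

Claude

*Autonomous unpublished manuscript*

**Keywords:** linear programming, monotone linear complementarity problem, predictor-corrector algorithm, analytic center

**AMS subject classification:** 90C05, 90C33, 90C51

## Abstract

We study the infinite sequences generated by the feasible Mizuno-Todd-Ye algorithm on monotone linear complementarity problems, in a Euclidean neighborhood of radius $\alpha<\bar\alpha\approx0.7388$. If no strictly complementary solution exists, the iterates converge to the analytic center of the solution set for every such $\alpha$. The corrected iterates then converge Q-linearly, with an explicit factor that depends only on $\alpha$ and the number of degenerate indices. On arbitrary monotone problems the iterates converge to the analytic center whenever $\alpha\le1/\sqrt2$. For every $\alpha\in(1/\sqrt2,\bar\alpha)$ there is a linear program on which they can fail to converge.

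## 1 Introduction and Preliminaries

The algorithm of Mizuno, Todd and Ye (MTY) [7] alternates two Newton steps. A predictor goes to the boundary of the neighborhood $\|xs/\mu-e\|\le\alpha$ of the central path, and a corrector returns towards the path. The original radius is $\alpha=1/2$. The usual estimate for the corrector shows that the method is well defined for every
$$\alpha<\bar\alpha=\frac{2\sqrt2}{1+2\sqrt2}\approx0.7388 .$$
Quadratic convergence of the duality gap was proved for linear programming by Ye, Güler, Tapia and Zhang [14] and by Mehrotra [6]. Ye and Anstreicher [13] proved it for monotone linear complementarity problems with a strictly complementary solution.

Convergence of the gap does not settle the behavior of the iterates. Gonzaga and Tapia [3] proved that, for linear programming and $\alpha\le0.3$, the iterates converge to the analytic center of the solution set. Their theorem gives no rate. Bonnans and Gonzaga [1] developed a convergence theory for monotone problems, and Bonnans and Potra [2] treated infeasible methods, in both cases under strict complementarity. Some related algorithms have superlinearly convergent iterates, but their limit need not be the center [4, 9].

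Without strict complementarity, Monteiro and Wright [8] showed that the gap of methods of this type converges only linearly. The central path then approaches its limit like $\sqrt\mu$; see Stoer and Wechs [10] and Sturm [11]. This case already occurs in convex quadratic programming. We know of no published proof that the MTY iterates converge in it.

We prove the following for monotone problems with a strictly feasible starting point, for $\alpha<\bar\alpha$, and for runs that do not stop at an exact solution.

1. If $\alpha\le1/\sqrt2$, the iterates converge to the analytic center (Theorem 6.1).
2. If the set $T$ of degenerate indices is nonempty, they converge to the analytic center for every $\alpha<\bar\alpha$. The corrected iterates converge Q-linearly with the exact factor
$$\rho=\frac{2\lambda_*-\sqrt{(\lambda_*-1)(3\lambda_*+1)}}{1+\lambda_*},\qquad \lambda_*=1+\frac{\alpha}{\sqrt{|T|}},\tag{1}$$
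whatever the data and the starting point (Theorem 6.2).
3. If $T$ is empty and $\alpha<1/\sqrt2$, the convergence is R-linear with factor at most $\alpha/(\sqrt2-\alpha)$ (Theorem 6.3).
4. Neither $1/\sqrt2$ nor $\alpha/(\sqrt2-\alpha)$ can be improved independently of the dimension, even for linear programming (Theorem 6.4).

From [3] we take the idea of viewing the corrector, in the limit, as an inexact centering step on the optimal face. The reduction to large and small variables follows [1]. The main new tool is Lemma 4.1, which shows that this step decreases the primal proximity measure up to the critical radius.

Section 2 recalls the Newton steps. Section 3 proves a scalar inequality, and Section 4 applies it to centering on a face. Section 5 states the algorithm and estimates its steps. The four theorems are in Section 6.

Products, quotients and roots of vectors are componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. The symbols $O$, $\Theta$ and $o$ refer to the iteration count, with constants that may depend on the problem and the run. For vectors, $\Theta$ is meant componentwise.

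The problem is to find $(x,s)$ with
$$(LCP)\qquad xs=0,\qquad (x,s)\in\mathcal A,\qquad x,s\ge0 .$$
Here $\mathcal A\subset\mathbb R^{2n}$ is an affine space of dimension $n$ whose direction space $M$ is monotone: $u^Tv\ge0$ for all $(u,v)\in M$. Linear programming is the case $M=\mathcal N(A)\times\mathcal R(A^T)$.

We assume that $\mathcal A$ contains a positive pair. The solution set is then nonempty, compact and convex [5, 12]. The indices split into three disjoint sets: $B$, where $x_i>0$ in some solution; $N$, where $s_i>0$ in some solution; and the remaining set $T$. A strictly complementary solution exists exactly when $T=\emptyset$. The *analytic center* $(x^*,s^*)$ maximizes $\sum_B\ln x_i+\sum_N\ln s_i$ over the solution set.

Exchanging $x_i$ with $s_i$, or multiplying them by reciprocal positive factors, preserves monotonicity and commutes with the algorithm. Except in Theorem 6.4, we therefore assume
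$$N=\emptyset,\qquad x_B^*=e,\qquad x_T^*=0,\qquad s^*=0 .$$
Define
$$L=\{u_B:(u,v)\in M,\ u_T=0,\ v=0\},\qquad M_T=\{(u_T,v_T):(u,v)\in M,\ v_B=0\},$$
and let $P$ be the orthogonal projection onto $L$. The solutions correspond to the points $x_B\ge0$ of $e+L$, so optimality of the center gives $e\in L^\perp$. The space $M_T$ is monotone. There is a constant $C$ such that every $(u,v)\in M$ satisfies
$$v_B\in L^\perp,\qquad \operatorname{dist}(u_B,L)\le C(\|u_T\|+\|v\|),\qquad \operatorname{dist}((u_T,v_T),M_T)\le C\|v_B\|.\tag{2}$$
The inclusion holds because $u^Tv+\ell^Tv_B\ge0$ for all $\ell\in L$. In each inequality, the left side is a seminorm on $M$ that vanishes wherever the right side does.

## 2 Newton Steps

We use the following standard inequality [7], [12, Lemma 5.3].

**Lemma 2.1** *If $a^Tb\ge0$, then $\|a\|^2+\|b\|^2\le\|a+b\|^2$ and $\|ab\|\le\|a+b\|^2/(2\sqrt2)$.*

For a positive pair $(x,s)\in\mathcal A$ and a parameter $\mu>0$, write
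$$w=xs/\mu,\qquad d=e-w .$$
By monotonicity, the equation $su+xv=\mu r$ has exactly one solution $(u,v)\in M$ for each $r$. The scaled vectors
$$a=\sqrt w\,u/x,\qquad b=\sqrt w\,v/s\tag{3}$$
satisfy $a+b=r/\sqrt w$ and $ab=uv/\mu$, so Lemma 2.1 applies to them.

The *predictor* direction at $(x^0,s^0,\mu^0)$ solves $s^0u^0+x^0v^0=-x^0s^0$. For $\gamma\in(0,1]$, the pair $(x,s)=(x^0,s^0)+(1-\gamma)(u^0,v^0)$ with $\mu=\gamma\mu^0$ has
$$w=w^0+\tau\,\frac{u^0v^0}{\mu^0},\qquad \tau=\frac{(1-\gamma)^2}{\gamma}.\tag{4}$$
If $\|d^0\|<\alpha<1$ and $u^0v^0\neq0$, exactly one $\gamma$ gives $\|d\|=\alpha$. The products stay positive along this step, so $(x,s)>0$. If $u^0v^0=0$, the full step solves (LCP).

The *corrector* at $(x,s,\mu)$ solves $su+xv=\mu d$ and sets $(x^+,s^+)=(x,s)+(u,v)$, keeping $\mu$. If $\|d\|\le\alpha<\bar\alpha$, then
$$w^+=e+\frac{uv}{\mu},\qquad \|d^+\|\le\beta:=\frac{\alpha^2}{2\sqrt2(1-\alpha)}<\alpha .\tag{5}$$
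At step length $\theta\in[0,1]$ the products are at least $\mu[(1-\theta)(1-\alpha)+\theta(1-\beta)]$. Hence $(x^+,s^+)>0$.

## 3 Mathematical Tools

All symbols in this section are scalars. Given $h$ and $w$, put
$$d=1-w,\qquad q=d-wh,\qquad t=hq,\qquad p=q+t=q(1+h).$$
Direct expansion gives
$$w(1+h)=1-q,\qquad wp=q(1-q),\qquad d^2=p^2-4tp+2t^2+2t+(wh-t)^2 .\tag{6}$$
For $0<\sigma\le3/7$ define
$$\Phi_\sigma=(w-\tfrac14)h^2+8\sigma^2d^2-(t-2\sigma^2p)^2-2\sigma|t|-6\sigma^2(1-\sigma^2)t .$$
We show that $\Phi_\sigma\ge0$ when $|d|\le0.71$ and $|t|\le\sigma$, beginning with $|t|=\sigma$.

### 3.1 The Boundary Case

**Lemma 3.1** *If $w\ge0.29$, $q>0$, $p>0$ and $0<|t|\le3/7$, then $\Phi_{|t|}>0$.*

*Proof.* We have $\Phi_{|t|}=t^2G$, where
$$G=\frac{1-q}{qp}-\frac1{4q^2}+8d^2-(1-2tp)^2-2-6t+6t^3,\qquad d=p-2t+\frac{t(1+t)}p .\tag{7}$$
Put $m=q+p=1+\epsilon$, so that $2q=m-t$, $2p=m+t$ and $wh-t=-t\epsilon/p$. With (6), this turns (7) into
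$$G=\frac{4\epsilon(2\epsilon+\epsilon^2-t^2)}{m^2-t^2}+2\epsilon^2-10t\epsilon+4t^2+6t^3-t^2(m+t)^2-\frac{(\epsilon-t)^2}{(m-t)^2}+\frac{32t^2\epsilon^2}{(m+t)^2}.\tag{8}$$

(i) *Let $t=-\sigma<0$.* Then $m>\sigma$. Since $\epsilon/(m+\sigma)\le\epsilon/(1+\sigma)$,
$$\frac{(\epsilon+\sigma)^2}{(m+\sigma)^2}=\frac{(\sigma+\epsilon/(m+\sigma))^2}{(1+\sigma)^2}\le\frac{\sigma^2}{(1+\sigma)^2}+\frac{2\sigma\epsilon}{(1+\sigma)^3}+\frac{\epsilon^2}{m^2}.$$
Hence $G\ge a_0\sigma^2+a_1\sigma\epsilon+a_2\epsilon^2$, with
$$a_0=3-4\sigma-\sigma^2-\frac1{(1+\sigma)^2},\qquad a_1=10-2\sigma+2\sigma^2-\frac2{(1+\sigma)^3}-\frac{4\sigma}{m^2-\sigma^2},$$
$$a_2=2-\sigma^2+\frac{3+4m}{m^2}+\frac{32\sigma^2}{(m-\sigma)^2}.$$
On $[0,3/7]$ we have $(1+\sigma)^{-2}\le1-2\sigma+3\sigma^2-2\sigma^3$ and $(1+\sigma)^{-3}\ge1-3\sigma+3\sigma^2$. In particular,
$$a_0\ge2-2\sigma-4\sigma^2+2\sigma^3>0 .$$
If $\epsilon\ge0$, then $a_1\ge8-7\sigma>0$, and so $G>0$. If $\epsilon<0$, then $m<1$, and
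$$a_1\le8-4\sigma^2,\qquad a_2\ge\frac{9-18\sigma+40\sigma^2}{(1-\sigma)^2}.$$
The quadratic form with these three bounds as coefficients is positive definite, because
$$\begin{aligned}&(2-2\sigma-4\sigma^2+2\sigma^3)(9-18\sigma+40\sigma^2)-(4-2\sigma^2)^2(1-\sigma)^2\\&\qquad=\tfrac12(1-2\sigma)(2-9\sigma)^2+\sigma^2\left(\tfrac72+59\sigma-184\sigma^2+88\sigma^3-4\sigma^4\right).\end{aligned}$$
The last quartic is concave on $[0,3/7]$ and positive at both ends.

(ii) *Let $t>0$.* Fix $t$ and expand $G$ in $q$ about $q_0=\frac12-\frac t4$, where $\epsilon=t/2$:
$$G(q)=G(q_0)+G'(q_0)(q-q_0)+R\,(q-q_0)^2 .$$
It suffices to prove
$$G(q_0)>t^2/5,\qquad |G'(q_0)|\le2t,\qquad R\ge5 .\tag{9}$$
Put $u=t/2\le3/14$, $A=1-u$, $E=1+3u$ and $y=u/E\le3/23$. From (8),
$$\frac{G(q_0)}{t^2}=\frac14-\frac{3u}2+u^2\left(\frac{81}{4E}+\frac{32}{E^2}-9-\frac{4-3u}{4A^2}\right)\ge\frac14-\frac{3u}2+13u^2>\frac15 .$$
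Differentiating (8) gives
$$\frac{G'(q_0)}{2t}=\left(\frac1{2A^2}+\frac1{A^3}-\frac32-4u-12u^2\right)+\left(1-27y+\frac{283}2y^2-128y^3\right).$$
The first bracket is $u^2(-\frac92+12u+\cdots)$, with all further coefficients positive, and it is negative at $u=3/14$. It therefore lies in $[-0.21,0]$. The second bracket is at most $1$ and at least $1-27y+124y^2\ge-0.47$. This proves the second inequality in (9).

The remainder coefficients of $1/q$, $1/p$ and $1/q^2$ are, respectively,
$$\frac1{q_0^2q},\qquad\frac1{p_0^2p},\qquad\frac{2q+q_0}{q_0^3q^2}.$$
Use these in (7), together with $1/(qp)=(1/q-1/p)/t=w/q^2+1/p$ and $d^2\ge d_0^2+2d_0(d-d_0)$. The result is
$$q_0^2(R+4t^2)\ge\frac{w-1/4}{q^2}-\frac1{2q_0q}+\frac Kp,\qquad K=1+\frac{p_0+q_0-q_0^2+16d_0t(1+t)q_0^2}{p_0^2}.$$
Here $K\ge4$, since
$$p_0+q_0-q_0^2-3p_0^2=-t\left(\tfrac32+\tfrac74t\right),\qquad16(1+t)q_0^2\ge3.5,\qquad d_0\ge0.5+0.45t .$$
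Also $1/(2q_0)<1.28$ and $1/p=w/(q(1-q))\ge0.29(1/q+1+q)$. Thus
$$q_0^2(R+4t^2)\ge\frac{0.04}{q^2}-\frac{0.12}q+1.16(1+q)\ge\frac54 .$$
For the last step, the first two terms sum to at least $-0.09$ for all $q$, and to at least $0.72$ for $q\le1/6$. Since $q_0^2(5+4t^2)\le5/4$, we obtain $R\ge5$. ∎

### 3.2 The General Case

**Lemma 3.2** *Let $0<\sigma\le3/7$, $|d|\le0.71$ and $|t|\le\sigma$. Then $h>-1$ and $\Phi_\sigma\ge0$, with $\Phi_\sigma>0$ if $t\ne0$.*

*Proof.* If $h\le-1$, then (6) gives $q\ge1$ and $|t|\ge1$, which is excluded. So $h>-1$, and $p$ has the sign of $q$. By (6), $p\le1/(4w)<7/8$ and $p^2\le d^2+4tp-2t^2-2t$. The latter bound and $t^2\le\sigma|t|$ give
$$\Phi_\sigma\ge(w-\tfrac14)h^2+(8\sigma^2-4\sigma^4)d^2-(3\sigma-8\sigma^5)|t|-\left[6\sigma^2-14\sigma^4-(4\sigma^2-16\sigma^4)p\right]t .\tag{10}$$
This settles $t=0$. Since $10\sigma^2-8\sigma^3\le5/4$, it also shows that for $t<0$ and $p\le1/4$,
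$$\Phi_\sigma\ge(w-\tfrac14)h^2+7\sigma^2d^2-c_-|t|,\qquad c_-=3\sigma-\tfrac{15}4\sigma^2 .\tag{11}$$
Five cases remain. Recall that $t=dh-wh^2$.

(a) *$t>0$ and $d\le0.45$.* Either $p>0$, or $h,q<0$ and $p\ge q\ge d\ge-0.71$. With $c_+=3\sigma+9\sigma^2$, inequality (10) gives
$$\Phi_\sigma\ge(0.3+0.55c_+)h^2-c_+dh+(8\sigma^2-4\sigma^4)d^2 .$$
This form is positive definite, because
$$4(0.3+0.55c_+)(8-4\sigma^2)-(3+9\sigma)^2=0.6-1.2\sigma+\sigma^2(72.6-26.4\sigma-79.2\sigma^2)>0 .$$

(b) *$t>0$ and $d>0.45$.* Now $h,q>0$ and $t\le p\le t+0.71$. By Lemma 3.1 it suffices to show that $\Phi_\sigma$ is nondecreasing in $\sigma\in[t,3/7]$. We have
$$\frac1{2\sigma}\frac{\partial\Phi_\sigma}{\partial\sigma}\ge(8d^2-6t)-\left(\frac t\sigma+8\sigma^2p^2-4tp\right).$$
The first bracket is at least $1$. Indeed $t\le d^2/(4w)$, and $6.5d^2-8d^3+d-1$ is concave on $[0.45,0.71]$ and positive at both ends.

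The second bracket is at most $1$. It is convex in $\sigma$, and at $\sigma=t$ it equals $1-4tp(1-2tp)\le1$. At $\sigma=3/7$ it is at most $\frac73t+1.47p^2-4tp$, which is convex in $p$. This last expression is below $0.54$ at $p=t$, and below $0.742+1.581t-2.53t^2<1$ at $p=t+0.71$.

(c) *$t<0$ and $d\le0$.* Here $w\ge1$ and $p\le1/4$. By (11),
$$\Phi_\sigma\ge(\tfrac34-c_-)h^2+c_-dh+7\sigma^2d^2 .$$
This form is positive definite, since $28(\frac34-c_-)-(c_-/\sigma)^2\ge12-61.5\sigma+90\sigma^2>0$.

(d) *$t<0$, $d>0$ and $h>0$.* Here $p<0$ and $|t|\le\min\{\sigma,wh^2\}$. By (11),
$$\frac{\Phi_\sigma}{|t|}\ge1-\frac1{4w}+7\sigma d^2-c_-\ge1-\frac1{4w}-\frac{\max\{3-7d^2,0\}^2}{15}.$$
For $d$ in $[0,\frac13]$, $[\frac13,0.6]$ and $[0.6,0.71]$, this is at least $0.625-0.6$, $0.375-0.33$ and $0.13-0.02$, respectively.

(e) *$t<0$, $d>0$ and $h<0$.* Put $Q=-h$, $\theta=2\sigma^2$ and $b=2\sigma-6\sigma^2+6\sigma^4<0.4$. Then $q,p>0$ and
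$$\Phi_\sigma=(\tfrac34-d)Q^2+8\sigma^2d^2-(|t|+\theta p)^2-b|t| .$$
The function $(|t|+\frac74\sigma^2)^2+b|t|$ increases with $|t|$. At $|t|=\sigma$ it equals $\sigma^2(3-\frac52\sigma+\frac{49}{16}\sigma^2+6\sigma^3)\le3\sigma^2$. Therefore $\Phi_\sigma>0$ if $d\ge5/8$.

If $d<5/8$, replace $(h,d)$ by $(\lambda h,\lambda d)$, and increase $\lambda$ from $1$ until $\lambda d=5/8$ or $|t|=\sigma$. At the final point $\Phi_\sigma>0$, by the preceding paragraph or by Lemma 3.1. It remains to show that $\Phi_\sigma/\lambda^2$ does not increase along the way. We have
$$\frac{\Phi_\sigma}{\lambda^2}=(\tfrac34-\lambda d)Q^2+8\sigma^2d^2-Y^2-bQ(d+Q-\lambda dQ),$$
where $Y=(d+Q-\lambda dQ)(\theta+(1-\theta)\lambda Q)$. Any point of the path can serve as its base point, so it suffices to differentiate at $\lambda=1$. There $0<Y=|t|+\theta p\le3/4$, and
$$Y'=Q\left[(1-2\theta)d+(1-\theta)(1-2d)Q\right]\ge-0.4\,dQ^2 .$$
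The derivative of $\Phi_\sigma/\lambda^2$ is thus at most $-(1-b-0.6)dQ^2<0$. ∎

## 4 Centrality and Proximity on the Optimal Face

For positive $z\in\mathbb R^B$, define the primal proximity
$$\nu(z)=\min_{y\in L^\perp}\|zy-e\| .$$
This is the Newton decrement of $-\sum\ln z_i$ along $L$, and it is continuous in $z$. On $e+L$ it vanishes only at $e$, because $1/z\in L^\perp$ implies $(z-e)^T(e-1/z)=0$.

**Lemma 4.1** *Let $z>0$, $z^+-z\in L$ and $y,y^+\in L^\perp$ satisfy*
$$zy^++y(z^+-z)=e,\qquad\|zy-e\|\le1/\sqrt2 .$$
*Then $z^+>0$, and either $\nu(z^+)=0$ or $\nu(z^+)<\nu(z)$.*

*Proof.* Put $w=zy$ and $h=(z^+-z)/z$, and define $d,q,t,p$ componentwise as in Section 3. Then
$$zy^+=e-wh,\qquad q=z(y^+-y),\qquad z^+y^+=e+t,\qquad z^+y=e-q .$$
The vector $h$ is orthogonal to $zy'$ for every $y'\in L^\perp$. Hence $e^Tt=0$ and $e^Th=\sum w_ih_i^2$. For the same reason,
$$e^Th=(e-zy')^Th\le\|zy'-e\|^2+\tfrac14\|h\|^2 .$$
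Minimizing over $y'$ gives
$$\nu(z)^2\ge\sum_i(w_i-\tfrac14)h_i^2 .\tag{12}$$

Let $\sigma=\|t\|_1/2$. Since $e^Tt=0$, this is the sum of the positive $t_i$, and $|t_i|\le\sigma$ for all $i$. From $t_i\le d_i^2/(4w_i)$,
$$\sigma\le\frac{1/2}{4(1-1/\sqrt2)}<\frac37 .$$
Lemma 3.2, applied with the parameter $3/7$, gives $h>-e$. Thus $z^+>0$. If $\sigma=0$, then $z^+y^+=e$ and $\nu(z^+)=0$.

Suppose that $\sigma>0$. The vector $y'=(1-2\sigma^2)y^++2\sigma^2y$ lies in $L^\perp$ and satisfies $z^+y'-e=t-2\sigma^2p$. Summing Lemma 3.2 over the components and using (12),
$$\nu(z^+)^2\le\|t-2\sigma^2p\|^2<\nu(z)^2+8\sigma^2\|d\|^2-4\sigma^2\le\nu(z)^2 .\qquad∎$$

## 5 The Mizuno-Todd-Ye Algorithm

**Algorithm 5.1** *Given $\alpha\in(0,\bar\alpha)$, a positive pair $(x^0,s^0)\in\mathcal A$ and $\mu^0>0$ with $\|d^0\|<\alpha$.*

REPEAT

- Predictor: compute $(u^0,v^0)$. If $u^0v^0=0$, take the full step and stop. Otherwise form $(x,s,\mu)$ with the value of $\gamma$ in (4) for which $\|d\|=\alpha$.
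- Corrector: compute $(x^+,s^+)$ from $(x,s,\mu)$.
- Set $(x^0,s^0,\mu^0):=(x^+,s^+,\mu)$.

For a linear program started with $\mu^0=(x^0)^Ts^0/n$, the identity $\mu=x^Ts/n$ persists, and this is the algorithm studied in [3].

From now on the run is assumed infinite. This is automatic when $T\ne\emptyset$, since a full step with $u^0v^0=0$ ends at a strictly complementary solution. We suppress the iteration index and use a prime for the next iteration. Put
$$\omega=\sqrt\mu\ \text{ if }T\ne\emptyset,\qquad\omega=\mu\ \text{ if }T=\emptyset,$$
and define $\omega^0$ from $\mu^0$ in the same way. The orders of magnitude in the next lemma are known [8]; we include the short proof.

**Lemma 5.1** *We have $\mu\to0$. At both predicted and corrected points,*
$$x_B=\Theta(1),\qquad s_B=\Theta(\mu),\qquad x_T=\Theta(\sqrt\mu),\qquad s_T=\Theta(\sqrt\mu).$$
*Both Newton directions satisfy $u/x=O(1)$ and $v/s=O(1)$ at their base points.*

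*Proof.* The last statement follows from (3) and Lemma 2.1. After the first iteration, (4) and (5) give
$$\alpha-\beta\le\tau\,\|u^0v^0\|/\mu^0\le2\alpha .\tag{13}$$
So $\tau$ is bounded away from $0$, $\gamma$ is bounded away from $1$, and $\mu\to0$.

For any $(\tilde x,\tilde s)\in\mathcal A$, monotonicity gives $\tilde s^Tx+\tilde x^Ts\le x^Ts+\tilde x^T\tilde s$. Taking the starting pair shows that the iterates are bounded. Taking $(x^*,0)$ shows that $s_B=O(\mu)$. The estimates on $B$ now follow from $xs=\Theta(\mu)$.

By (2), $(x_T,s_T)$ is within $O(\mu)$ of $M_T$. Suppose that $\|(x_T,s_T)\|/\sqrt\mu$ is unbounded. Normalizing and taking a limit gives $(u,v)\in M$ with $v_B=0$, $u_Tv_T=0$ and $0\ne(u_T,v_T)\ge0$. A small positive multiple of $(u,v)$ added to $(x^*,0)$ is then a solution, contrary to the definition of $T$. This proves the upper bounds on $T$, and $xs=\Theta(\mu)$ gives the lower bounds. ∎

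The blocks $B$ and $T$ can be analyzed separately. Along a sequence of iterates $(x,s,\mu)$, call a sequence of pairs $(u,v)$

- *$B$-admissible* if $\operatorname{dist}(u,L)=O(\omega)$ and $v\in L^\perp$;
- *$T$-admissible* if $\operatorname{dist}((u,v),M_T)=O(\mu)$.

Linear combinations with bounded coefficients preserve admissibility. By (2) and Lemma 5.1, both blocks of a Newton direction are admissible. So are $(0,s_B)$ and $(x_T,s_T)$.

**Lemma 5.2** *Let $J\in\{B,T\}$, let $(u,v)$ be $J$-admissible, and put $r=(s_Ju+x_Jv)/\mu$. Then*
$$\|u/x_J\|+\|v/s_J\|=O(\|r\|+\omega),\qquad \frac{u^Tv}{\mu}\ge-O(\omega\|r\|+\omega^2),$$
$$\frac{\|uv\|}\mu\le\frac{\|r\|^2}{2\sqrt2(1-\alpha)}+O(\omega\|r\|+\omega^2).$$

*Proof.* If $J=B$, replace $u$ by $Pu$. If $J=T$, project $(u,v)$ onto $M_T$. The new pair has a nonnegative inner product, so Lemma 2.1 applies to its scaled form (3). By Lemma 5.1, the replacement changes the scaled vectors by $O(\omega)$. ∎

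**Lemma 5.3**

(i) *$u_B^0=O(\omega^0)$. Both $u_T^0/x_T^0$ and $v_T^0/s_T^0$ equal $-e/2+O(\omega^0)$.*

(ii) *If $T=\emptyset$, then $\mu=O((\mu^0)^2)$.*

(iii) *If $\nu(x_B)\to0$ along the predicted points, then the predicted and the corrected points converge to $(x^*,s^*)$.*

*Proof.* (i) Apply Lemma 5.2 to $(u_B^0,\,v_B^0+s_B^0)$ and to $(u_T^0+x_T^0/2,\,v_T^0+s_T^0/2)$. In both cases $r=0$.

(ii) By (i), $u^0v^0=O((\mu^0)^2)$. Then (13) gives $\gamma=O(\mu^0)$.

(iii) Every accumulation point $z$ of $x_B$ is positive, lies in $e+L$, and has $\nu(z)=0$. So $x_B\to e$. The other variables tend to zero, and so does the predictor displacement. ∎

## 6 Convergence of the MTY Algorithm

### 6.1 Arbitrary Monotone Problems

**Theorem 6.1** *If $\alpha\le1/\sqrt2$, then in every infinite run of Algorithm 5.1 the predicted and the corrected points converge to the analytic center.*

*Proof.* Let $\bar\nu=\limsup\nu(x_B)$, taken over the predicted points. By Lemma 5.3(i), $x_B'-x_B^+\to0$. By Lemma 5.1, there is therefore a subsequence along which
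$$(x_B,\ x_B^+,\ s_B/\mu,\ s_B^+/\mu)\to(z,z^+,y,y^+),\qquad z,z^+>0,\qquad\nu(z^+)=\bar\nu .$$
By (2), $z^+-z\in L$ and $y,y^+\in L^\perp$. The corrector equation gives $zy^++y(z^+-z)=e$, and $\|zy-e\|\le\alpha$. Since $\nu(z)\le\bar\nu=\nu(z^+)$, Lemma 4.1 forces $\bar\nu=0$. Now apply Lemma 5.3(iii). ∎

### 6.2 Problems without Strict Complementarity

**Theorem 6.2** *Let $T\ne\emptyset$ and $\alpha<\bar\alpha$. Then the predicted and the corrected points converge to the analytic center. Moreover $\gamma\to\rho^2$, with $\rho$ given by (1), and*
$$\frac{(x^+,s^+)-(x^*,s^*)}{\sqrt\mu}$$
*converges to a nonzero vector. Hence, in every norm, the corrected points converge Q-linearly with factor exactly $\rho$.*

*Proof.* We study the predictor, then the two blocks of the corrector, and finally the normalized error.

*The predictor.* By Lemma 5.3(i), $u^0v^0/\mu^0$ is $O(\sqrt{\mu^0})$ on $B$ and $w_T^0/4+O(\sqrt{\mu^0})$ on $T$. By (13), $\tau$ is bounded, so $\gamma$ is bounded away from zero. Equation (4) becomes
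$$w_B=w_B^0+O(\sqrt\mu),\qquad w_T=\kappa w_T^0+O(\sqrt\mu),\qquad\kappa=1+\frac\tau4=\frac{(1+\gamma)^2}{4\gamma}.\tag{14}$$

*The block $B$.* Lemma 5.2, applied to the corrector, gives
$$\|d_B^+\|\le\frac{\beta}{\alpha^2}\|d_B\|^2+O(\sqrt\mu\,\|d_B\|+\mu).\tag{15}$$
With (14) and $\|d_B\|\le\alpha$, we get $\|d_B'\|\le(\beta/\alpha)\|d_B\|+O(\sqrt\mu)$. Thus $d_B\to0$. Since $\nu(x_B)\le\|d_B\|$, Lemma 5.3(iii) proves convergence to the center.

Because $\gamma$ is bounded away from zero, (14) and (15) now give
$$\frac{\|d_B'\|}{\sqrt{\mu'}}\le o(1)\,\frac{\|d_B\|}{\sqrt\mu}+O(1).$$
Hence $d_B=O(\sqrt\mu)$, and (15) yields $d_B^+=O(\mu)$.

*The block $T$.* Let $\lambda$ be the mean of the components of $w_T$, and let $r=\|w_T-\lambda e\|\le\alpha$. Define $\lambda^+$ and $r^+$ from $w_T^+$ in the same way. Since $\|d\|=\alpha$ and $d_B\to0$,
$$r^2+|T|(\lambda-1)^2\to\alpha^2 .\tag{16}$$
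By (5) and Lemma 5.2, $\lambda^+\ge1-o(1)$. By (14), $\lambda'=\kappa'\lambda^++o(1)$ and $r'=\kappa'r^++o(1)$, where $\kappa'\ge1$. Therefore
$$\lambda'\ge1-o(1),\qquad r'\le\lambda'r^++o(1).\tag{17}$$

The pair $(a,b)=(u_T,v_T)+\frac12(1-1/\lambda)(x_T,s_T)$ is $T$-admissible, and $s_Ta+x_Tb=\mu(e-w_T/\lambda)$. Writing $(x_T^+,s_T^+)=\frac12(1+1/\lambda)(x_T,s_T)+(a,b)$, we find
$$w_T^+=\frac{1+\lambda^{-1}}2\,e+\frac{1-\lambda^{-2}}4\,w_T+\frac{ab}\mu,\qquad\frac{\|ab\|}\mu\le\frac\beta\alpha\,\frac r{\lambda^2}+o(1).\tag{18}$$
The bound on $ab$ is Lemma 5.2.

Let $\bar r=\limsup r$. Choose a subsequence along which $r'\to\bar r$ and $r,\lambda,\lambda'$ converge, and denote their limits by the same letters. Then $r\le\bar r$, so (16) and (17) give $1\le\lambda'\le\lambda\le1+\alpha$. By (17) and (18),
$$\bar r\le\left(\frac{\lambda-\lambda^{-1}}4+\frac\beta{\alpha\lambda}\right)\bar r .$$
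The factor is less than $(\lambda+3/\lambda)/4$, which is at most $1$ on $[1,3]$. Hence $\bar r=0$.

Along the whole sequence, (16) and (17) now give $w_T\to\lambda_*e$. Then (18) gives $w_T^+\to ce$ with $c=(1+\lambda_*)^2/(4\lambda_*)$. By (14),
$$\frac{1+\gamma}{2\sqrt\gamma}=\sqrt\kappa\to\frac{2\lambda_*}{1+\lambda_*}.$$
Solving for $\sqrt\gamma<1$ yields $\sqrt\gamma\to\rho$.

*The normalized error.* Put $\xi=x_B^+-e$, which tends to zero. We have
$$(\xi+d_B^+)/x_B^+=e-s_B^+/\mu\in L^\perp ,$$
so $P\xi=O(\|\xi\|^2+\mu)$. By (2), $\xi-P\xi=O(\sqrt\mu)$. Thus $\xi=O(\sqrt\mu)$ and $P\xi=O(\mu)$.

The normalized error is therefore bounded, and each of its accumulation points $(\bar u,\bar v)$ satisfies
$$(\bar u,\bar v)\in M,\qquad\bar v_B=0,\qquad\bar u_B\in L^\perp,\qquad\bar u_T,\bar v_T>0,\qquad\bar u_T\bar v_T=ce .$$
Let $(\Delta u,\Delta v)$ be the difference of two such points. For $i\in T$ we have $\Delta u_i\Delta v_i<0$ unless both factors vanish. Monotonicity then forces $\Delta u_T=\Delta v_T=0$, and so $\Delta u_B\in L\cap L^\perp=\{0\}$. The accumulation point is unique, and it is nonzero. ∎

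### 6.3 Strictly Complementary Problems

**Theorem 6.3** *Let $T=\emptyset$ and $\alpha<1/\sqrt2$. In every infinite run, the predicted and the corrected points converge to the analytic center R-linearly, with factor at most $\alpha/(\sqrt2-\alpha)$.*

*Proof.* Put $\xi=x-e$. By Theorem 6.1, $\xi\to0$ and $u\to0$. Both $e$ and $s^+/\mu=1/x-wu/x^2$ lie in $L^\perp$. Therefore
$$P(wu)=-P\xi+o(\|\xi\|).$$
By (2), $\xi$ and $u$ are within $O(\mu)$ of $L$. Let $K$ be the positive definite operator $\ell\mapsto P(w\ell)$ on $L$. The next predictor moves by $O(\mu)$, so
$$\xi'=(I-K^{-1})P\xi+o(\|\xi\|)+O(\mu).\tag{19}$$

Let $\ell\in L$ be a unit vector, and let $c$ be the average of its largest and smallest components. Then $\|\ell-ce\|_\infty\le1/\sqrt2$. Also $Pd=-P(\xi s/\mu)\to0$. Hence, uniformly in $\ell$,
$$|\ell^TK\ell-1|=|d^T\ell^2|\le|d^T(\ell(\ell-ce))|+o(1)\le\frac\alpha{\sqrt2}+o(1).$$
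It follows that $\|I-K^{-1}\|\le\alpha/(\sqrt2-\alpha)+o(1)$. Since $s=O(\mu)$ and $\mu\to0$ quadratically by Lemma 5.3(ii), the recursion (19) proves the claim. ∎

We finish by showing that the constants in Theorems 6.1 and 6.3 are optimal. For $n\ge3$, consider
$$\text{minimize }\ x_3+\dots+x_n\qquad\text{subject to }\ e^Tx=2,\quad x\ge0 .\tag{20}$$
The dual slacks have the form $s=(b,b,1+b,\dots,1+b)$. The analytic center has $x^*=(1,1,0,\dots,0)$ and $b=0$.

**Theorem 6.4** *Let $\alpha<\bar\alpha$ and $D=\alpha\sqrt{1/2-1/n}$. Start Algorithm 5.1 on (20) with $x_1^0\ne x_2^0$, $x_3^0=\dots=x_n^0$ and $\mu^0=(x^0)^Ts^0/n$. Such starting points exist arbitrarily close to the central path. The run is infinite, and the following hold.*

(i) *If $\alpha>1/\sqrt2$ and $n>4\alpha^2/(2\alpha^2-1)$, neither the predicted nor the corrected points converge.*

(ii) *If $\alpha\le1/\sqrt2$, they converge Q-linearly with factor exactly $D/(1-D)$. This factor tends to $\alpha/(\sqrt2-\alpha)$ as $n\to\infty$.*

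*Proof.* A starting point is obtained by adding a small multiple of $(1,-1,0,\dots,0)$ to a primal central point. Uniqueness of the Newton directions preserves $x_3=\dots=x_n$. Put
$$\zeta=\frac{x_1-x_2}{x_1+x_2},\qquad\eta=\frac{w_1+w_2}2 .$$
Then $w_1=\eta(1+\zeta)$ and $w_2=\eta(1-\zeta)$. Since $e^Tw=n$,
$$\|d\|^2=2\eta^2\zeta^2+\frac{\alpha^2}{D^2}(1-\eta)^2 .\tag{21}$$

The predictor has $v^0=g^0e$ for a scalar $g^0$, and $u_i^0=-x_i^0(1+g^0/s_i^0)$. The condition $e^Tu^0=0$ forces $b^0<-g^0<1+b^0$. Thus
$$u_1^0/x_1^0=u_2^0/x_2^0>0>g^0 .$$
So $u^0v^0\ne0$, the predictor leaves $\zeta$ unchanged, and by (4) it decreases $\eta$. At the predicted point, $\eta$ is therefore the smaller root of the quadratic equation $\|d\|^2=\alpha^2$ given by (21). The vertex of this quadratic is at most $1$, so $\eta<1$. If $\zeta\to0$, then $\eta\to1-D$.

The corrector has $v=ge$ and $x_i^+=(\mu-gx_i)/s_i$. Summing over $i$ gives
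$$g\sum_i\frac{x_i}{s_i}=\mu\sum_i\frac{d_i}{s_i}=\frac{2\mu(1-\eta)}{b(1+b)}>0 .$$
Moreover $\mu/b=(x_1+x_2)/(2\eta)$, while $b,x_3,\dots,x_n$ are $O(\mu)$. Since $x_1^+-x_2^+=-(g/b)(x_1-x_2)$, the number $\zeta$ never vanishes, changes sign at every iteration, and satisfies
$$\zeta'=-\frac{1-\eta}\eta\,(1+O(\mu))\,\zeta .\tag{22}$$

(i) Here $D>1/2$. If either sequence of points converged, the alternating sequence $\zeta$ would tend to $0$. Then (22) would give $|\zeta'/\zeta|\to D/(1-D)>1$, a contradiction.

(ii) By Theorem 6.1, $\zeta\to0$, so $|\zeta'/\zeta|\to D/(1-D)>0$. The error in $x$ is $\zeta(1,-1,0,\dots,0)+O(\mu)$, and the error in $s$ is $O(\mu)$. By Lemma 5.3(ii), $\mu=o(|\zeta|)$ along both sequences, which completes the proof. ∎

For example, with $\alpha=0.73$ and $n=33$, the duality gap of (20) converges quadratically while the iterates have no limit.
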